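# Near-Optimal Sampling of Dependency Trees from Random Head Draws

Claude

*Autonomous unpublished manuscript*

## Abstract

Wilson's algorithm samples a spanning tree without reading any edge weight: it only draws random heads for words. A dependency tree must also have exactly one root edge, and the published random-walk samplers for this constraint are biased, read the weights, or can be exponentially slow. We ask how many head draws the root constraint requires. For graphs whose $N\ge3$ words are strongly connected, we answer this on every graph, up to a factor $O(\log\log N)$. Let $H$ be the mean hitting time of the walk on words, $\lambda$ the long-run fraction of its draws that return the root, and $A$ a difference of hitting times defined by the root marginals. Every exact sampler that sees the graph only through draws needs at least $\max(H+A,1/\lambda)$ draws in expectation. We give an exact sampler that uses $O(H\log\log N+A+1/\lambda)$ expected draws without knowing these quantities. We also give a simpler exact sampler that is within a factor $O(\log N)$ of optimal.

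## 1 Introduction

Graph-based dependency parsers define distributions over directed spanning trees, and these distributions can be sampled in two ways. Determinant methods read all the weights (Colbourn et al., 1996). Random-walk methods need only a procedure that draws a head for a given word (Wilson, 1996).

Most annotation schemes allow a single edge out of the root. Zmigrod et al. (2021) set out to impose this constraint on Wilson's algorithm while keeping its cost proportional to the mean hitting time $H$. Their `wilson_rc` picks the root edge by its weight and then runs Wilson's algorithm below it. Stanojević (2022) showed that this is biased and offered two repairs. One computes the root marginals from the weights in $O(N^3)$ time. The other discards spanning trees until one has a single root edge, which can take exponentially many attempts.

This leaves a question: *what does the root constraint cost a sampler that only draws heads?*

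The closest work concerns exact sampling from an unknown Markov chain (Asmussen et al., 1992; Lovász and Winkler, 1995). Wilson (1996) and Propp and Wilson (1998) sample a tree with a free root in $O(H)$ draws. Keeping such a tree only if the next draw at its top word returns the root gives an unbiased dependency tree in $O(H/\lambda)$ draws. Lee et al. (2014) obtain exact samples by regeneration, but need a known lower bound on the regeneration probability.

In this paper, we identify the cost as
$$\Lambda=H+A+1/\lambda,$$
up to a factor $O(\log\log N)$, whenever the $N\ge3$ words are strongly connected. We prove that any exact sampler restricted to draws needs $\Lambda/2$ of them in expectation on every such graph (§3). We then give exact samplers that use $O(\Lambda\log N)$ expected draws (§4) and $O(H\log\log N+A+1/\lambda)$ expected draws (§5). Both choose the root edge last. Examples show that $O(H)$ draws cannot suffice in general, and that each earlier random-walk method can lose a factor $\Omega(N)$ against $\Lambda$ (§6).

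## 2 Distributions over Trees and Walks

A **graph** has a root $\rho$ and words $V=\{1,\dots,N\}$, with $N\ge3$. The edge from a head $i\ne j$ to a word $j$ has weight $w_{i\to j}\ge0$, and $r_j=w_{\rho\to j}$. We assume $\sum_i w_{i\to j}=1$, since normalizing does not change the distribution over trees. A graph is **admissible** if its positive edges strongly connect the words and some $r_j$ is positive. In particular, graphs with all weights positive are admissible.

A **word tree** rooted at $k$ gives every other word a head in $V$ and has no cycle. Adding $\rho\to k$ makes it a **dependency tree** with **top word** $k$. The weight $w(\cdot)$ of a tree is the product of its edge weights. If $Z_k$ is the total weight of word trees rooted at $k$, the target distribution is
$$p(t)=w(t)/Z,\qquad Z=\sum_k r_kZ_k .$$

A **draw** at $j$ returns $i$ with probability $w_{i\to j}$, independently of the past. A **root draw** is one that returns $\rho$. An **exact sampler** is a randomized algorithm that knows $N$, learns about the graph only through draws, and on every admissible graph halts almost surely with output distributed as $p$. Its cost is its expected number of draws.

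The **word walk** makes a draw at its current word. It moves to the result if that is a word, and stays in place on a root draw. Let $\pi$ be its stationary distribution and $h(i,j)$ its expected hitting times, with $h(j,j)=0$. A distribution in an argument of $h$ denotes an average. Define
$$H=h(\pi,\pi),\qquad \lambda=\sum_k\pi_kr_k,\qquad \nu_k=\frac{\pi_kr_k}{\lambda},\qquad A=h(\pi,\nu)-\min_i h(i,\nu).$$
Thus $A\ge0$ is the time that the best starting word saves, over a stationary start, in reaching a word chosen from $\nu$.

We use five standard facts. See Aldous and Fill (2002) for the first three, and Wilson (1996) and Propp and Wilson (1998) for the last two.

- **(F1)** $\pi_k\propto Z_k$. Hence $\nu$ is the distribution of the top word, and $Z/Z_x=\lambda/\pi_x$.
- **(F2)** $h(i,\pi)=H$ for every $i$.
- **(F3)** The expected number of draws at $j$ before the walk from $i$ reaches $x$ is
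$$g_x(i,j)=\pi_j\big(h(i,x)+h(x,j)-h(i,j)\big).$$
- **(F4)** Run Wilson's algorithm on a finite absorbing chain, reading each state's transitions from a stack of independent cards. The forest returned and the cards read do not depend on the order of the starting states. A forest has probability proportional to the product of its transition probabilities. The expected number of cards read at $j$ is the expected number of visits to $j$ by a walk started there.
- **(F5)** A word distributed exactly as $\pi$ can be sampled with $O(H)$ expected draws.

Let `wilson(x)` be Wilson's algorithm for the word walk absorbed at $x$. It returns each word tree $\theta$ rooted at $x$ with probability $w(\theta)/Z_x$. Put
$$W_x=\sum_j g_x(j,j),\qquad U_x=\max_k\sum_j g_x(k,j)\,r_j,\qquad \Lambda_x=W_x+\frac{1+U_x}{\lambda}.$$
Here $W_x$ is the cost of `wilson(x)`. Finishing a partial run, once its current walk has joined the tree, also costs at most $W_x$, because enlarging the absorbing set only reduces visits. The quantity $U_x$ is the largest expected number of root draws on a walk to $x$.

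**Lemma 1.** *For all $k$ and $x$, we have $h(k,x)\le W_x$, $H\le W_x$ and $\Lambda\le\Lambda_x$. Moreover, $\sum_x\pi_xW_x=2H$ and $\sum_x\pi_x\Lambda_x\le4\Lambda$.*

*Proof.* First, $h(k,x)=\sum_jg_x(k,j)\le W_x$. By (F2) and (F3), $W_x=h(\pi,x)+H$, whose average is $2H$. By (F3),
$$U_x/\lambda=\max_k\big(h(k,x)+h(x,\nu)-h(k,\nu)\big).$$
Using $h(k,x)\le W_x$ and averaging gives $\sum_x\pi_xU_x/\lambda\le2H+A$, and so $\sum_x\pi_x\Lambda_x\le4\Lambda$. Using $h(k,x)\ge0$ and $h(\pi,\nu)\le h(\pi,x)+h(x,\nu)$ gives $A\le h(\pi,x)+U_x/\lambda$, and so $\Lambda\le\Lambda_x$. ∎

## 3 A Lower Bound

In this section, we bound the cost of every exact sampler on every admissible graph. Let $Q_j$ be the number of draws that the sampler makes at $j$, and regard $Z$ as a polynomial in the weights.

**Lemma 2.** *For every edge $e=(i\to j)$, including edges of weight zero, $\mathbb E Q_j\ge\partial\log Z/\partial w_e$.*

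*Proof.* We first show that the sampler outputs only edges that it has drawn. The probability of a finite transcript is the product of the weights of its draws and a factor that does not depend on the graph. Suppose a transcript of positive probability outputs $e$ without drawing it. Then it also has positive probability on a graph in which $e$ alone has weight zero. That graph is admissible because $N\ge3$, so exactness fails there.

The marginal probability of $e$ is $w_e\,\partial\log Z/\partial w_e$, and $e$ is drawn with probability at most $w_e\,\mathbb EQ_j$. This proves the claim when $w_e>0$.

If $w_e=0$, perturb the graph by replacing each draw at $j$ with $i$ with probability $\delta$. Runs on the two graphs can be coupled until the first replacement. So the perturbed run draws $e$ with probability at most $\delta\,\mathbb EQ_j$, where the expectation refers to the original graph. This bounds the perturbed marginal of $e$. Divide by $\delta$ and let $\delta\to0$. ∎

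**Theorem 1.** *On any admissible graph, any exact sampler makes at least $\max(H+A,1/\lambda)\ge\Lambda/2$ draws in expectation.*

*Proof.* For the edge $\rho\to j$, Lemma 2 gives $\mathbb EQ_j\ge Z_j/Z=\pi_j/\lambda$. These bounds sum to $1/\lambda$.

Next, let $L$ be the matrix with entries $L_{jj}=\sum_{i\in V\setminus\{j\}}w_{i\to j}$ and $L_{ji}=-w_{i\to j}$. With row and column $k$ deleted, it has inverse $g_k$ and, by the matrix–tree theorem, determinant $Z_k$. For words $i\ne j$ and $k\ne j$, differentiating the determinant and applying (F3) gives
$$\frac{\partial\log Z_k}{\partial w_{i\to j}}=g_k(j,j)-g_k(i,j)=\pi_j\big(h(i,j)+h(j,k)-h(i,k)\big).$$
For $k=j$, all three expressions vanish. Since $r_kZ_k/Z=\nu_k$, Lemma 2 yields
$$\mathbb EQ_j\ge\pi_j\big(h(i,j)+h(j,\nu)-h(i,\nu)\big).$$
This also holds for $j=i$, where the right side is zero. By (F2), the sum over $j$ is $H+h(\pi,\nu)-h(i,\nu)$. The best choice of $i$ gives $H+A$. ∎

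The theorem does not apply to algorithms that read the weights.

## 4 Excursion Sampling

In this section, we build a word tree at a convenient word $x$ and let a random walk move its root.

When the root $j$ of a word tree draws a word $i$, add $i\to j$ and delete the edge entering $i$. The result is a word tree rooted at $i$. This is the tree-valued chain of Anantharam and Tsoucas (1989). On a root draw, the word tree is unchanged, and we say that the draw **offers** the dependency tree obtained by adding $\rho\to j$.

An **excursion** starts at $x$, makes one draw, and continues until the walk is at $x$. Its mean length is $1/\pi_x$. The **tail** of an offer is the part of the excursion after it.

**Lemma 3.** *Start from a tree returned by `wilson(x)` and run one excursion. The expected number of offers of $t$ is $w(t)/Z_x$. Given the history up to an offer with top word $k$, its tail is a fresh walk from $k$ to $x$, empty if $k=x$.*

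*Proof.* Fix a word tree $\theta'$ rooted at $i$. Apart from itself, it has one predecessor $\theta$ for each word $y\ne i$: add $y\to i$, and delete the edge $i\to j$ on the cycle this creates. Then $w(\theta)w_{i\to j}=w(\theta')w_{y\to i}$. The total flow into $\theta'$ is therefore
$$w(\theta')\Big(r_i+\sum_yw_{y\to i}\Big)=w(\theta').$$
So $w$ is an invariant measure.

In the stationary chain, the root has almost surely visited $x$ in the past. Decomposing by its latest visit gives
$$w(\theta)=\sum_{\theta_0\text{ rooted at }x}w(\theta_0)\;\mathbb E_{\theta_0}[\text{draws made from }\theta\text{ in one excursion}].$$
Dividing by $Z_x$ and multiplying by $r_k$ proves the first claim. The second is the Markov property. ∎

It remains to select an offer without favoring any top word. Following an idea of Fill (1998), we extend the tail to a larger random object whose distribution does not depend on where the tail began.

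Given stacks of draws, let $m_k$ count the root draws on the walk from $k$ to $x$ that reads the stacks from the top. Put $M=\max_km_k$. By (F4), one run of `wilson(x)` reveals all the cards needed to compute $M$, since any $k$ could have gone first.

```
def excursion_sample():
    x ← sample from π by (F5)
    loop:
        run wilson(x) on fresh stacks;  K ← 1 + M
        repeat:
            run an excursion;  pick u uniformly from {1,…,K}
        until the excursion has at least u root draws
        select its u-th root draw from the end
        put the tail on top of fresh stacks;  finish wilson(x) on them
        if M < K for these stacks:
            replay the excursion on a fresh tree from wilson(x)
            return the tree offered by the selected draw
```

**Theorem 2.** *On any admissible graph, `excursion_sample` returns $t$ with probability $p(t)$. Furthermore, once $x$ is chosen, its cost is at most*
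$$5W_x+4(1+2U_x)(\log_2N+4)/\lambda,$$
*so its total cost is $O(\Lambda\log N)$.*

*Proof.* The tree used for the replay is independent of everything else, so we may imagine that each excursion starts from its own such tree. Fix $x$ and $K$.

An offer with top word $k$ is selected exactly when $u=m_k+1$. Before conditioning on selection, its tail extended by fresh cards forms ordinary independent stacks. Since $m_k\le M$, the offer is selected and accepted with probability $\Pr(M<K)/K$, whatever $k$ is. By Lemma 3, one excursion produces $t$ with probability
$$\frac{w(t)\Pr(M<K)}{KZ_x}\propto w(t).$$
The output therefore has distribution $p$.

One excursion leads to a selection with probability
$$\alpha(K)=\frac{\lambda}{\pi_xK}\sum_k\nu_k\Pr(m_k<K).$$
Hence a selection is accepted with probability at least $\Pr(M<K)$. Now $K-1$ is an independent copy of $M$, so each pass of the outer loop succeeds with probability at least $1/2$.

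Let $J=\lfloor2U_x\rfloor+1$. Markov's inequality gives $\Pr(m_k\ge J)\le1/2$, and the strong Markov property gives $\Pr(m_k\ge sJ)\le2^{-s}$ for integers $s\ge0$. Therefore
$$\mathbb EK\le J\sum_{s\ge0}\min(1,N2^{-s})\le J(\log_2N+3).$$

An excursion with $n$ root draws is selected with probability $\min(1,n/K)$, so $\alpha$ is nonincreasing. Thus
$$\alpha(K)\ge\alpha(K+J)\ge\frac{\lambda}{2\pi_x(K+J)}.$$
By Wald's identity, the excursions in one pass cost at most $2(K+J)/\lambda$. The two Wilson runs in a pass cost at most $2W_x$. There are at most two passes in expectation and one final Wilson run, which gives the stated bound. Lemma 1 and (F5) give the total. ∎

## 5 Gated Sampling

The logarithm in Theorem 2 comes from the maximum of $N$ random counts. In this section, we replace that maximum with an adaptive test.

Fix $x$ and $\varepsilon\in(0,1]$, and **flag** each root draw independently with probability $\varepsilon$. Let $f_k>0$ be the probability that the walk from $k$ reaches $x$ without a flag, and put $\bar f=\sum_k\nu_kf_k$. Note that $f_x=1$ and $1-f_k\le\varepsilon U_x$.

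The procedure `propose(x, ε)` runs excursions until one has a flag. It replays that excursion on a fresh tree from `wilson(x)` and returns the last flagged offer.

**Lemma 4.** *`propose` returns a tree $t$ with top word $k$ with probability $p(t)f_k/\bar f$. Its cost is $W_x+1/(\varepsilon\lambda\bar f)$.*

*Proof.* By Lemma 3, one excursion has $t$ as its last flagged offer with probability $\varepsilon f_kw(t)/Z_x$. These probabilities sum to $\varepsilon\lambda\bar f/\pi_x$. Wald's identity gives the cost. ∎

We will cancel $f_k$ by accepting with probability $a/f_k$. Here $a$ is the heads probability of a coin, the **gate**, that satisfies $a\le f_k/2$ for every $k$. Neither probability has to be known.

**Lemma 5.** *Given coins with unknown probabilities $a$ and $f$ such that $0<a\le f/2$, we can flip an $a/f$ coin using $O(1/f)$ flips in expectation.*

*Proof.* We combine standard Bernoulli factory constructions. Repeatedly flip one of the two coins, chosen uniformly, until one shows heads (Dughmi et al., 2017). This takes $2/(a+f)$ flips in expectation, and the $a$ coin wins with probability $\beta=a/(a+f)\le1/3$.

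Huber (2016, Theorem 1) turns a $\beta$ coin into a $C\beta$ coin with at most $9.5C/\eta$ expected flips, provided $C>1$ and $C\beta\le1-\eta$. Take $C=2$ and $\eta=1/3$.

Finally, as in Nacu and Peres (2005), choose $n\ge1$ with probability $2^{-n}$ and report heads if $n$ flips of the $2\beta$ coin all show heads. This has probability $\sum_{n\ge1}\beta^n=a/f$. ∎

### 5.1 Efficiently Building the Gate

We use Wilson's algorithm with random stopping, as do Wilson (1996) and Avena and Gaudillière (2018). In one **step** from $y\ne x$, the walk **pauses** at $y$ with probability $q$ and otherwise makes a draw. The walk ends when it pauses, reaches $x$, or meets a flag. Its **outcome** is then $y$, $x$, or a failure symbol $\dagger$, respectively.

For $B\subseteq V\setminus\{x\}$, let `forest(B, q)` run Wilson's algorithm on this absorbing chain, starting walks only from $B$. It assigns each word in $B$ the outcome at the end of its branch.

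**Lemma 6.** *In `forest(B, q)`:*

1. *The outcome of each $k\in B$ is distributed as that of a single walk from $k$.*
2. *Each $y\ne x$ occurs as an outcome with probability at most $q\,g_x(y,y)$.*
3. *The expected number of steps is at most $|B|\min(1/q,W_x)$.*

*Proof.* Imagine continuing from the remaining words. By (F4), the full forest does not depend on the order, and putting $k$ first proves (1). If $y$ occurs as an outcome, then it is its own outcome in the full forest. Putting $y$ first bounds this probability by $q\,g_x(y,y)$. For (3), each word in $B$ launches at most one walk, whose mean length is at most $1/q$ and at most $\max_kh(k,x)\le W_x$. ∎

The test screens all words with a few runs and then re-examines the doubtful ones. A re-examination stops early if it pauses at a word that passed screening. Pauses become geometrically rarer, so a walk has only $O(\log N)$ chances to benefit from a screening error.

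Let $D=\lceil\log_2N\rceil+1$ and $b=\lceil2\log_2(D+1)\rceil=O(\log\log N)$. Given an integer $\tau\ge N$, put $q_s=N/(2^s\tau)$ for $1\le s<D$, and $q_D=0$. Every call to `forest` uses fresh randomness.

```
def test(x, ε, τ):      ▷ abort and fail rather than exceed 4(b+2)τ steps
    run forest(V∖{x}, 0) b times
    S ← {x} ∪ {words whose outcome was x in at least half of the runs}
    for each of D+1 sweeps:
        put a token on every word outside S
        for s = 1,…,D:
            B_s ← words holding tokens;  run forest(B_s, q_s)
            move each token to the outcome of its word
            remove tokens at † (lost) and tokens in S (cleared)
    pass iff, for every word outside S, its token was cleared
             in at least half of the sweeps
```

**Lemma 7.** *`test` passes with probability at most $64\min_kf_k$. If $\tau\ge W_x$ and $\varepsilon U_x\le1/16$, it passes with probability at least $1/2$.*

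*Proof.* We analyze the run without the step limit and treat the limit last. We use the following union bound: if $n$ independent events each have probability at most $z$, then
$$\Pr(\text{at least }n/2\text{ of them occur})\le(4z)^{n/2}.\tag{1}$$

*Upper bound.* Fix $k$, and count it as cleared in every sweep if $k\in S$. By Markov's inequality, the probability of passing is at most twice the probability that $k$ is cleared in the first sweep.

Let $Y_0=k$, and let $Y_s$ be the outcome of a fresh walk from $Y_{s-1}$ with pause probability $q_s$. The states $x$ and $\dagger$ are absorbing. This sequence is independent of $S$. By Lemma 6(1), given $S$, the token of $k$ moves like this sequence until it is removed.

With $f_\dagger=0$, the sequence $f_{Y_s}$ is a nonnegative martingale, because a paused walk can simply be resumed. Hence it ever reaches $1/16$ with probability at most $16f_k$.

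If $f_y<1/16$, then (1) gives
$$\Pr(y\in S)\le(4f_y)^{b/2}\le16\cdot2^{-b}f_y .$$
So the probability that some $Y_s$ is such a word and lies in $S$ is at most
$$16\cdot2^{-b}\sum_{s=0}^D\mathbb Ef_{Y_s}=16\cdot2^{-b}(D+1)f_k\le16f_k .$$
Thus $k$ is cleared with probability at most $32f_k$, and the test passes with probability at most $64f_k$. The step limit can only lower this probability.

*Lower bound.* Now $f_y\ge15/16$ for every $y$. Since $q_D=0$, every token is eventually cleared or lost. Given $S$, the sweeps are independent, and each token is lost with probability at most $1/16$. By (1), the final condition fails with probability at most $N2^{-(D+1)}\le1/4$.

Also by (1), $\Pr(y\notin S)\le2^{-b}$. Applying Lemma 6(2) conditionally on $S$ and the earlier levels gives
$$\mathbb E|B_1|\le2^{-b}N,\qquad \mathbb E|B_s|\le2^{-b}q_{s-1}W_x\quad(s\ge2).$$
By Lemma 6(3), each level takes at most $2^{1-b}\tau$ steps in expectation. For $s=1$, use $1/q_1=2\tau/N$. For $1<s<D$, use $q_{s-1}/q_s=2$. For $s=D$, use $q_{D-1}\le1/\tau$.

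The expected total number of steps is therefore at most
$$bW_x+D(D+1)2^{1-b}\tau\le(b+2)\tau.$$
The limit is exceeded with probability at most $1/4$. ∎

Let `gate(x, ε, τ)` show heads when `test` passes and an independent $1/128$ coin shows heads. Its probability $a$ always satisfies $a\le\min_kf_k/2$. Under the two conditions of Lemma 7, $a\ge2^{-8}$.

### 5.2 Choosing the Parameters

The choice of $\varepsilon$ and $\tau$ affects only speed, so it suffices to guess them well with constant probability. A **pilot** of length $\ell$ walks from $x$ for $\ell$ draws and then continues until it is at $x$.

**Lemma 8.** *(a) The number $T$ of draws made by `wilson(x)` is at least $W_x/2$ with probability at least $1/4$.*

*(b) If a pilot makes $R$ draws, $n$ of them root draws, then $\mathbb En=\lambda\,\mathbb ER$ and $\ell\le\mathbb ER\le\ell+W_x$. If $\ell\ge32\Lambda_x$, then $n\ge16(1+U_x)$ with probability at least $1/16$.*

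*Proof.* (a) At any moment, the expected number of remaining draws is at most $2W_x$: at most $W_x$ for the current walk and at most $W_x$ afterwards. With $s=\lfloor W_x/2\rfloor$, this gives $W_x\le s+2W_x\Pr(T>s)$.

(b) The bounds on $\mathbb ER$ follow from Lemma 1. A pilot consists of whole excursions, and their number is a stopping time. An excursion has mean length $1/\pi_x$ and, by Lemma 3, a mean of $\lambda/\pi_x$ root draws. Wald's identity gives $\mathbb En=\lambda\,\mathbb ER$.

After any draw, the expected number of later root draws is at most $U_x+\lambda(\ell+W_x)$. Indeed, the walk returns to $x$ and then runs at most a shorter pilot. Hence, for $\ell\ge\Lambda_x$,
$$\mathbb En^2\le\big(1+2U_x+2\lambda(\ell+W_x)\big)\,\mathbb En\le4\lambda\ell\,\mathbb En\le4(\mathbb En)^2 .$$
The Paley–Zygmund inequality gives $\Pr(n\ge\mathbb En/2)\ge1/16$. Finally, $\ell\ge32\Lambda_x$ implies $\mathbb En/2\ge16(1+U_x)$. ∎

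Put $\gamma=1+2^{-23}$. In the pseudocode, $\tau\ge N$ because $T\ge N-1$.

```
def gated_sample():
    x ← sample from π by (F5)
    for round i = 0, 1, 2, …:
        T ← number of draws in a run of wilson(x);  τ ← 2T
        n ← number of root draws in a pilot of length ⌈γ^i · b · T⌉
        if n = 0: continue
        ε ← 1/n
        if gate(x, ε, τ) shows tails: continue
        t ← propose(x, ε);  k ← top word of t
        with probability a/f_k: return t      ▷ Lemma 5
```

In the last line, the $a$ coin is a fresh call to `gate`, and the $f_k$ coin is a fresh flagged walk from $k$ to $x$.

**Theorem 3.** *On any admissible graph, `gated_sample` returns $t$ with probability $p(t)$. Furthermore, it makes $O(H\log\log N+A+1/\lambda)$ draws in expectation.*

*Proof.* *Correctness.* Given $x$, $\varepsilon$ and $\tau$, a round returns $t$ with probability
$$a\cdot\frac{p(t)f_k}{\bar f}\cdot\frac{a}{f_k}=\frac{a^2}{\bar f}\,p(t).$$
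The output therefore has distribution $p$, provided the algorithm halts almost surely. We show this below.

*Cost of a round.* Fix $x$. The Wilson run, the pilot and the first flip of the gate together cost $O(\gamma^ibW_x)$.

The proposal is made with probability $a\le\bar f$. By Lemma 4, it contributes at most $W_x+n/\lambda$. By Lemma 8(b), this has mean $O(\gamma^ibW_x)$.

The last line is also reached with probability $a\le\min_kf_k$. By Lemma 5, it contributes $O(1)$ flips in expectation. Each flip has conditional expected cost $O(b\tau+W_x)$, and $\mathbb E\tau=2W_x$. So round $i$ costs $O(\gamma^ibW_x)$.

*Number of rounds.* Let $i_0$ be the least $i\ge0$ with $\gamma^ibW_x\ge64\Lambda_x$. By Lemma 8, in each round $i\ge i_0$, we have $n\ge1$ and both conditions of Lemma 7 with probability at least $2^{-6}$. The round then returns with probability at least $a^2\ge2^{-16}$.

Rounds are independent given $x$, so the algorithm halts almost surely. Since $\gamma(1-2^{-22})<1$, the cost given $x$ is
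$$O(bW_x)\Big(\sum_{i<i_0}\gamma^i+\sum_{i\ge i_0}\gamma^i(1-2^{-22})^{i-i_0}\Big)=O(\gamma^{i_0}bW_x)=O(bW_x+\Lambda_x).$$
Averaging over $x$ with Lemma 1, and adding the cost of (F5), gives $O(bH+\Lambda)$. ∎

By Theorem 1, no exact sampler beats `gated_sample` by more than a factor $O(\log\log N)$ on any admissible graph. The factor is constant whenever $A+1/\lambda\ge H\log\log N$.

## 6 Cost Comparison

We compare the bounds with earlier methods on three admissible graphs.

**The root constraint can square the cost.** Take three words and a small $\delta>0$. Word 1 draws $\rho$ with probability $\delta$, word 3 with probability $\delta^2$, and word 2 otherwise. Word 2 always draws word 1. Word 3 draws word 1 with probability $\delta$ and $\rho$ otherwise.

Then $\pi\propto(1,\,1-\delta-\delta^2,\,\delta)$, so $\lambda=\Theta(\delta)$, and $H\le W_1=1+1/\delta$. Wilson's algorithm for unconstrained spanning trees also costs $O(1/\delta)$. However, $\nu_3\to1/2$, $h(1,3)\ge\delta^{-2}$ and $h(3,\nu)\le1/\delta$, so $A=\Omega(\delta^{-2})$. Thus no exact sampler has cost $O(H)$, or even $O(H+1/\lambda)$, on all admissible graphs.

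**Rejecting spanning trees can lose an exponential factor.** Let every $r_j$ be $1/2$, with the other heads equally likely. Then $A=0$ and $\Lambda\le2N$. The $N^{N-1}$ dependency trees have total weight at most $e\,2^{-N}$. By the matrix–tree theorem, all spanning trees have total weight
$$\tfrac12\Big(1+\tfrac1{2(N-1)}\Big)^{N-1}\ge\tfrac12.$$
Rejection therefore needs at least $2^{N-1}/e$ attempts in expectation.

**Choosing the root edge first can lose a factor $N$.** Word 1 draws each of the words $3,\dots,N$ with probability $1/(N(N-2))$ and word 2 otherwise. Word 2 always draws word 1. Every other word draws $\rho$ or word 1 with equal probability.

Here $W_1=2N-3$, $U_1=1$ and $\lambda=1/(2N+1)$, so $\Lambda\le\Lambda_1<6N$. Once the top word $k\ge3$ is fixed, Wilson's algorithm must wait for word 1 to draw $k$. This takes $N(N-2)$ draws in expectation, both for `wilson_rc` and for its repair by exact marginals. Rejecting freely rooted trees also costs at least $(N-1)/\lambda=\Omega(N^2)$. Our second sampler uses $O(N\log\log N)$ draws.

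## 7 Conclusion

On every admissible graph, the number of head draws needed to sample a dependency tree exactly is $H+A+1/\lambda$, up to a factor $O(\log\log N)$. The root constraint can thus be enforced without bias and without access to the weights, although not always in $O(H)$ draws.

Our bounds count draws rather than other computation, and we have not run experiments. Theorem 2 has small constants, while those of Theorem 3 are very large. We do not know whether the factor $\log\log N$ is necessary.

## References

- D. Aldous and J. Fill. 2002. *Reversible Markov Chains and Random Walks on Graphs*. Monograph, Chapters 2 and 9.
- V. Anantharam and P. Tsoucas. 1989. A proof of the Markov chain tree theorem. *Statistics & Probability Letters*.
- S. Asmussen, P. Glynn, and H. Thorisson. 1992. Stationarity detection in the initial transient problem. *ACM Transactions on Modeling and Computer Simulation*.
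- L. Avena and A. Gaudillière. 2018. Two applications of random spanning forests. *Journal of Theoretical Probability*.
- C. Colbourn, W. Myrvold, and E. Neufeld. 1996. Two algorithms for unranking arborescences. *Journal of Algorithms*.
- S. Dughmi, J. Hartline, R. Kleinberg, and R. Niazadeh. 2017. Bernoulli factories and black-box reductions in mechanism design. *STOC*.
- J. Fill. 1998. An interruptible algorithm for perfect sampling via Markov chains. *Annals of Applied Probability*.
- M. Huber. 2016. Nearly optimal Bernoulli factories for linear functions. *Combinatorics, Probability and Computing*. arXiv:1308.1562.
- A. Lee, A. Doucet, and K. Łatuszyński. 2014. Perfect simulation using atomic regeneration with application to Sequential Monte Carlo. arXiv:1407.5770.
- L. Lovász and P. Winkler. 1995. Exact mixing in an unknown Markov chain. *Electronic Journal of Combinatorics*.
- Ş. Nacu and Y. Peres. 2005. Fast simulation of new coins from old. *Annals of Applied Probability*.
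- J. Propp and D. Wilson. 1998. How to get a perfectly random sample from a generic Markov chain and generate a random spanning tree of a directed graph. *Journal of Algorithms*.
- M. Stanojević. 2022. Unbiased and efficient sampling of dependency trees. *EMNLP*. arXiv:2205.12621.
- D. Wilson. 1996. Generating random spanning trees more quickly than the cover time. *STOC*.
- R. Zmigrod, T. Vieira, and R. Cotterell. 2021. Efficient sampling of dependency structures. *EMNLP*. arXiv:2109.06521.
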